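# Converting Capacity into Expressivity for Deep Nets with Free Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin introduced a deep net made of $n$ small blocks, each of which can localize a box. Its first-layer thresholds are trainable, which raises the capacity bound from $n$ to $n\log n$, but his approximants keep them on a fixed grid. We ask whether the extra capacity buys any expressivity. For Lipschitz functions it buys nothing. For functions of mixed smoothness $0<r<1$ in $d\ge2$ variables, all of it is used: the exact order of approximation in $L^p$, $1\le p<\infty$, is $n^{-r}(\log n)^{(d-2)r+(d-1)/2}$. Thus $n$ free boxes are as accurate as a sparse grid with $n\log n$ terms, and no family of the same pseudo-dimension has a better order. We also find the exact uniform rate in the plane and the effect of spatial sparseness. As a consequence, empirical risk minimization on these nets attains the minimax learning rate with no logarithmic loss.

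## I. Introduction

A hypothesis space generalizes well when it approximates accurately for its capacity. For neural networks the two quantities are usually matched only up to logarithmic factors. Such a factor may be an artifact of the proof, it may be wasted capacity, or it may point to approximation power that has not been found.

Building on the localized approximation of Chui, Li and Mhaskar [2], Lin [1] studied a net with two hidden layers for which the matter can be decided. It is a linear combination of $n$ blocks, each made of $2d$ axis-parallel Heaviside neurons and one sigmoidal neuron. If the Heaviside thresholds are frozen, the net stays in a linear space of dimension $O(n)$. If they are trained, the capacity bound grows by a factor $\log n$. The approximants in [1] need only frozen thresholds, whereas the learning algorithm pays for trained ones. This raises the following question.

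*Is there a natural class of smooth functions on which $n$ blocks with trained thresholds do the work of $n\log n$ blocks with frozen ones?*

We show that the Lipschitz class of [1] is not such a class, but that its mixed analogue is, in every dimension $d\ge2$. In the plane, for example, $n$ rectangles achieve the error $n^{-r}\sqrt{\log n}$. Sparse grids, hyperbolic wavelets and all $n$-dimensional linear spaces give at best $n^{-r}(\log n)^{r+1/2}$. The gain comes from a construction that reuses the same $O(n)$ thresholds on $\log n$ scales.

Section II states the results on expressivity and capacity, and Section III derives the learning rate. Section IV compares them with earlier work, and Section V concludes. The proofs are in the appendices.

## II. Expressivity and Capacity

Throughout, $d\ge2$, $\mathbb I^d=[0,1]^d$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb I^d)$. We write
$$\operatorname{dist}(\mathcal A,\mathcal F)_p=\sup_{f\in\mathcal A}\inf_{g\in\mathcal F}\|f-g\|_p .$$
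Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,r,p$.

### A. Deep nets with free thresholds

Let $\sigma_0$ be the indicator of $[0,\infty)$, and let $\sigma:\mathbb R\to\mathbb R$ have limits $0$ at $-\infty$ and $1$ at $+\infty$. A *block* is a function
$$\sigma\Big(\sum_{\ell=1}^d\alpha_\ell\,\sigma_0(x^{(\ell)}+\beta_\ell)+\sum_{\ell=1}^d\alpha'_\ell\,\sigma_0(x^{(\ell)}+\gamma_\ell)+b\Big),$$
and $\beta_\ell,\gamma_\ell$ are its *thresholds*. Let $\Phi_n$ be the set of linear combinations of $n$ blocks. The space $\Phi_{k,2d}$ of [1] is $\Phi_{k^d}$ with bounds on the weights.

Call $\chi_a(x)=\prod_\ell\sigma_0(x^{(\ell)}-a^{(\ell)})$ the *orthant* with corner $a$, and let $\mathcal O_n$ be the set of linear combinations of $n$ orthants. On $\mathbb I^d$,
$$\Phi_n\subset\mathcal O_{3^dn},\qquad \mathcal O_n\subset\text{the uniform closure of }\Phi_n. \tag{1}$$
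Indeed, a block lies in the tensor product of the spaces $\operatorname{span}\{1,\sigma_0(\cdot+\beta_\ell),\sigma_0(\cdot+\gamma_\ell)\}$. Conversely, as in [1], the block
$$\sigma\Big(2K\Big[\sum_\ell\sigma_0(x^{(\ell)}-a^{(\ell)})-d+\tfrac12\Big]\Big) \tag{2}$$
tends uniformly to $\chi_a$ as $K\to\infty$. All approximation orders below therefore hold equally for linear combinations of $n$ indicators of axis-parallel boxes.

Let $Lip^r$ be the class of functions with $|f(x)-f(x')|\le\|x-x'\|^r$. On this class a uniform grid cannot be beaten.

**Proposition 1.** *For $0<r\le1$ and $1\le p\le\infty$, we have $\operatorname{dist}(Lip^r,\Phi_n)_p\asymp n^{-r/d}$.*

### B. Approximation of functions with mixed smoothness

For $\omega\subset\{1,\dots,d\}$, let $\Delta^\omega_t$ be the product of the first differences in the variables $\ell\in\omega$, with steps $t^{(\ell)}\ge0$. The class $MLip^r$ consists of all $f$ such that
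$$|\Delta^\omega_tf(x)|\le\prod_{\ell\in\omega}(t^{(\ell)})^r\qquad\text{for all }\omega\text{ and all }x,\,x+t\in\mathbb I^d .$$
The case $\omega=\varnothing$ reads $|f|\le1$. For $r<1$ this is the nonperiodic version of the class $\mathbf H^r_\infty$ of [4]. Put
$$\kappa=(d-2)r+\frac{d-1}2 .$$

**Theorem 1.** *Let $0<r<1$, or let $r=1$ and $d=2$. For $1\le p<\infty$ and $n\ge2$,*
$$\operatorname{dist}(MLip^r,\Phi_n)_p\asymp n^{-r}(\log n)^{\kappa}.$$
*Moreover, for $d=2$ and $0<r\le1$,*
$$\operatorname{dist}(MLip^r,\Phi_n)_\infty\asymp n^{-r}\log n .$$

The idea in the plane is as follows. After a large multiple of $xy$ is added to the target, its increment across any horizontal strip is almost increasing in $x$. We round the increment across the whole square to a staircase with $O(n)$ unit jumps. Whenever a strip is halved, its jumps are shared between the two halves so as to follow the target, and no new jump is created. A sparse grid, by contrast, spends about $n$ new terms on every scale.

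As in [1], partition $\mathbb I^d$ into $N^d$ equal cubes. Let $MLip^{(N,s,r)}$ consist of the members of $MLip^r$ that vanish outside a union of $s$ of these cubes, and put $\theta=s/N^d$.

**Theorem 2.** *Let $0<r<1$ and $1\le p<\infty$. There is $C_0=C_0(d,r)$ such that, whenever $\log n\ge C_0N^{2rd}$,*
$$\operatorname{dist}(MLip^{(N,s,r)},\Phi_n)_p\asymp\theta^{\,r+1/p}\,n^{-r}(\log n)^\kappa .$$

Large weights are not needed. In both theorems the orthants have coefficients bounded by a constant. It suffices to take $K$ in (2) so that $\sigma$ is within $n^{-3}$ of its limits for $|t|\ge K$. For the logistic function, $K=3\log n$ will do.

### C. Capacity of deep nets

The pseudo-dimension $\operatorname{Pdim}\mathcal F$ is the largest $V$ for which there are points $x_i$ and levels $t_i$ such that $(\sigma_0(g(x_i)-t_i))_{i\le V}$, $g\in\mathcal F$, takes all $2^V$ values. Let $\pi_M$ denote clipping to $[-M,M]$. Let $\mathcal N_m(\varepsilon,\mathcal F)$ be the largest $\varepsilon$-covering number of $\mathcal F$ in $L^1$ of an empirical measure on $m$ points.

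**Proposition 2.** *For $n,m\ge2$ and $0<\varepsilon\le M$,*
$$\operatorname{Pdim}\Phi_n\le Cn\log n,\qquad \log\mathcal N_m(\varepsilon,\pi_M\Phi_n)\le Cn\log(mM/\varepsilon).$$

This standard count replaces [1, Proposition 3]. That proposition is stated in the uniform norm, where the covering number is infinite for small $\varepsilon$, because distinct Heaviside functions are at distance one.

The next bound says how much expressivity a given capacity permits. It is of the type proved in [5], [6]. We include a proof for our classes.

**Proposition 3.** *Let $0<r<1$, $1\le p<\infty$ and $V\ge\max\{2,s^2\}$. Every family $\mathcal F$ of measurable functions with $\operatorname{Pdim}\mathcal F\le V$ satisfies*
$$\operatorname{dist}(MLip^{(N,s,r)},\mathcal F)_p\ge c\,\theta^{\,r+1/p}\,V^{-r}(\log V)^{\kappa+r}.$$

Taking $N=s=1$ answers our question. A net with $k$ blocks and frozen thresholds has pseudo-dimension at most $3^dk$, so it needs $k\ge cn\log n$ blocks to match $\Phi_n$.

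With $V\asymp n\log n$, Proposition 3 also shows that $\Phi_n$ has the best order its capacity allows. A fixed architecture with $O(n)$ weights has pseudo-dimension $O(n\log n)$ if it is a Heaviside net of any depth [7] or a ReLU net of bounded depth [8]. No such net has a better order than $\Phi_n$ for $r<1$ and $p<\infty$.

## III. Learning Rate Analysis

### A. Algorithm and assumptions

Let $D=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$, where $M\ge1$. Write $f_\rho(x)=\mathbf E[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm for the marginal $\rho_X$. Put $\mathcal E_D(g)=\frac1m\sum_i(g(x_i)-y_i)^2$. By empirical risk minimization (ERM) we mean any measurable choice of $f_{D,n}\in\Phi_n$ with
$$\mathcal E_D(f_{D,n})\le\inf_{g\in\Phi_n}\mathcal E_D(g)+1/m. \tag{3}$$

**Assumption 1.** $f_\rho\in MLip^{(N,s,r)}$ with $0<r<1$.

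**Assumption 2.** $\rho_X$ has a density bounded by a constant $c_1\ge1$.

Let $\mathcal M$ be the set of distributions satisfying both assumptions. The case $N=s=1$ imposes no sparseness.

### B. Optimal learning rates

**Theorem 3.** *There is $C_1=C_1(d,r)$ with the following property. If $\log m\ge C_1N^{2rd}$ and $n=\lceil\theta\, m^{1/(2r+1)}(\log m)^{d-2}\rceil$, then*
$$\sup_{\rho\in\mathcal M}\mathbf E\|\pi_Mf_{D,n}-f_\rho\|_\rho^2\;\asymp\;\inf_{\hat f}\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|_\rho^2\;\asymp\;\theta\, m^{-\frac{2r}{2r+1}}(\log m)^{d-1}.$$
*The infimum is over all estimators, and the constants depend only on $d,r,M,c_1$.*

Training the thresholds puts a logarithm into the sample error. Theorems 1 and 2 save a logarithm in the number of blocks, and the two effects cancel. The same proof applies when the weights are bounded as in Section II-B.

## IV. Related Work and Discussions

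Localized and sparse approximation by deep nets was developed in [1]–[3] for isotropic smoothness, with approximants built on fixed partitions. For mixed smoothness, Suzuki [10] obtained learning rates that are optimal up to logarithms by emulating sparse-grid splines with ReLU nets of growing depth. See [11] for recent results on deep ReLU nets. Yarotsky [12] saved a logarithm for univariate Lipschitz functions by reusing cached subnetworks. That mechanism is unavailable here, because the blocks share no neurons.

For $\mathbf H^r_\infty$ in $L^2$, the classical order is $n^{-r}(\log n)^{(d-1)(r+1/2)}=n^{-r}(\log n)^{\kappa+r}$. It is the order of hyperbolic cross approximation, of the Kolmogorov widths and of the entropy numbers [4]. By Kashin's theorem on cubes [9], applied to the functions (11) below, best $n$-term approximation in an orthonormal basis cannot improve it. Theorem 1 improves it by the factor $(\log n)^r$. To our knowledge, the upper bounds for $r<1$ are new, and they are the main contribution of this paper.

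For $f(x,y)=xy$, approximation by orthants is the weighted discrepancy problem. The planar orders at $r=1$ agree with the classical ones of Roth, Davenport and Schmidt [13], and our planar lower bounds adapt the Riesz products of Halász [14]. Discrepancy bounds for general measures [15] concern functions of bounded variation, which members of $MLip^r$ need not have when $r<1$.

Our construction was prompted by Bilyk and Feldheim [16]. They showed that the $2^L$-point binary nets in the plane, first counted by Xiao, are parametrized by $L2^{L-1}$ free Haar signs. A related storage effect underlies the VC-dimension bounds of [17]. The rounding step in (7) is the systematic sampling of survey statistics.

Several questions remain open. For $d\ge3$ we have not determined the order when $r=1$ or $p=\infty$. The conditions on $n$ and $m$ in the sparse case are exponential in a power of $N$, and we do not claim that they are necessary. We also give no efficient algorithm for (3).

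## V. Conclusion

On functions of mixed smoothness, the logarithm in the capacity of Lin's net is fully converted into approximation power. Freely placed boxes are therefore more efficient than sparse grids by a factor $\log n$, and ERM on these nets is minimax optimal up to constants.

## Appendix A: Proofs of the Upper Bounds in Theorems 1 and 2

By (1) we may work with $\mathcal O_n$. For Theorem 1 it suffices to treat $p\ge2$. Burkholder's square function inequality [18] and Minkowski's inequality give, for martingale differences $u_k$ and $2\le p<\infty$,
$$\Big\|\sum_ku_k\Big\|_p^2\le C_p\sum_k\|u_k\|_p^2. \tag{4}$$

**Lemma 1.** *Let $d=2$, $0<r\le1$, $2\le p<\infty$ and $n=2^L$ with $L\ge0$. For each $f\in MLip^r$ there is $g\in\mathcal O_{8n}$, with coefficients bounded by $96$, such that*
$$\|f-g\|_p\le Cn^{-r}\sqrt{L+1},\qquad\|f-g\|_\infty\le Cn^{-r}(L+1).$$

*Proof.* Write points as $(x,y)$. Put $\delta=16n^{-r}$ and
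$$F(x,y)=f(x,y)-f(x,0)-f(0,y)+f(0,0),\qquad G=nxy+F/\delta .$$
For a dyadic interval $I=[y_0,y_1)$ with lower half $I^-$ and upper half $I^+$, let
$$T_I(x)=G(x,y_1)-G(x,y_0),\qquad W_I=\tfrac12(T_{I^-}-T_{I^+}).$$
Then $T_I(0)=0$ and $T_{I^\mp}=T_I/2\pm W_I$. For $t\ge0$, the mixed Lipschitz condition gives
$$\begin{aligned}
|T_I(x+t)-T_I(x)-n|I|t|&\le\tfrac1{16}(n|I|t)^r,\\
|W_I(x+t)-W_I(x)|&\le\tfrac1{16}(n|I|t/2)^r .
\end{aligned} \tag{5}$$

*Step 1: sharing the jumps.* A *staircase* is a bounded, nondecreasing, right-continuous, integer-valued function on $[0,1)$. Its *cells* are its maximal intervals of constancy. For every dyadic $I$ with $|I|\ge1/n$ we construct a staircase $Q_I$ such that $e_I:=Q_I-T_I$ satisfies
$$|e_I|\le3. \tag{6}$$

For $I_0=[0,1)$, take $Q_{I_0}(x)=\lfloor T_{I_0}(\lfloor nx\rfloor/n)\rfloor$. By (5), this is a staircase, it satisfies (6), and its total rise is at most $2n$.

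Suppose that $Q_I$ is given and $|I|>1/n$. If $x$ and $x+t$ lie in one cell, then $u=n|I|t$ satisfies $u-u^r/16\le6$ by (5) and (6). This fails at $u=7$, so every cell has length at most $7/(n|I|)$.

Let $A_I$ be the operator that averages over the cells of $Q_I$. By (5), $W_I$ oscillates by at most $7^r/16<1/2$ on one cell or on two adjacent cells. Hence $|A_IW_I-W_I|<1/2$, and the jumps of $A_IW_I$ are smaller than $1/2$ in modulus. With independent random variables $U_I$, uniform on $[0,1)$, define
$$Q_{I^-}=\big\lfloor Q_I/2+A_IW_I+U_I\big\rfloor,\qquad Q_{I^+}=Q_I-Q_{I^-}. \tag{7}$$

Both functions are constant on the cells of $Q_I$. Where $Q_I$ jumps by $k\ge1$, the argument of the floor jumps by an amount in $[0,k]$, so $Q_{I^-}$ jumps by an integer in $[0,k]$. Thus both functions are staircases.

Put $\xi_I=Q_{I^-}-Q_I/2-A_IW_I$, so that $|\xi_I|\le1$. Then
$$e_{I^\mp}=e_I/2\pm\eta_I,\qquad\eta_I:=\xi_I+A_IW_I-W_I,\qquad|\eta_I|\le3/2, \tag{8}$$
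and (6) passes to $I^-$ and $I^+$.

*Step 2: the net.* Define
$$H(x,y)=\sum_{|J|=1/n}Q_J(x)\,\sigma_0(y-\sup J).$$
The $n$ staircases $Q_J$ add up to $Q_{I_0}$, so together they have at most $2n$ jumps. Each is a constant plus one Heaviside term per jump. Hence $H\in\mathcal O_{3n}$. By (6) and the continuity of $T_J$, its coefficients have modulus at most $6$.

*Step 3: the uniform error.* Let $y\in[0,1)$ be a multiple of $1/n$. Then $H(\cdot,y)-G(\cdot,y)$ is the sum of $e_J$ over the intervals $J\subset[0,y)$ of length $1/n$. By (8), $e_J$ equals $|J|e_{I_0}$ plus a term $\pm(2|J|/|I|)\eta_I$ for each dyadic $I\supsetneq J$, with the plus sign when $J\subset I^-$.

Let $I_i$ be the dyadic interval of length $2^{-i}$ that contains $y$. On summing over $J$, the contributions of all other intervals $I$ cancel, and
$$H(\cdot,y)-G(\cdot,y)=y\,e_{I_0}+\sum_{i=0}^{L-1}\lambda_i\eta_{I_i},\qquad\lambda_i=\frac{2\operatorname{dist}(y,\partial I_i)}{|I_i|}\in[0,1]. \tag{9}$$
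Rounding a general $y$ down to a multiple of $1/n$ leaves $H$ unchanged and changes $G$ by less than $2$. Therefore $|H-G|\le5+3L/2$. This bound holds on the closed square, since $H$ has no jump at $x=1$ and $H(\cdot,1)=Q_{I_0}$.

*Step 4: the $L^p$ error.* We split the sum in (9) into two martingales. Write $\xi_i,A_i,W_i$ for the objects attached to $I_i$.

First fix $x$. The staircase $Q_{I_i}$ depends only on $U_{I_0},\dots,U_{I_{i-1}}$, and $\mathbf E\lfloor t+U\rfloor=t$ for every real $t$. So the $\lambda_i\xi_i(x)$ are bounded martingale differences, and (4) gives
$$\mathbf E\Big|\sum_i\lambda_i\xi_i(x)\Big|^p\le CL^{p/2}.$$

Next fix all the $U_I$, and let $A_{-1}$ be the identity. Then
$$\sum_{i=0}^{L-1}\lambda_i(W_i-A_iW_i)=\sum_{k=0}^{L-1}b_k,\qquad b_k=(A_{k-1}-A_k)\sum_{i=k}^{L-1}\lambda_iW_i .$$
The partitions into cells become coarser as $k$ grows. Hence $b_{L-1},\dots,b_0$ are martingale differences in the variable $x$. The cells of $Q_{I_k}$ have length at most $7\cdot2^k/n$, so (5) yields
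$$|b_k|\le\frac1{16}\sum_{i\ge k}\big(7\cdot2^{k-i-1}\big)^r\le C.$$
By (4), $\int_0^1|\sum_kb_k|^p\,dx\le CL^{p/2}$.

Together these bounds give $\mathbf E\|H-G\|_p^p\le C(L+1)^{p/2}$. Fix an outcome with $\|H-G\|_p\le C\sqrt{L+1}$.

*Step 5: removing $nxy$.* Let $H_0$ be the result of the same construction with $F=0$. Then
$$F-\delta(H-H_0)=\delta(G-H)-\delta(nxy-H_0),$$
which obeys both required bounds. Each of $f(x,0)$ and $f(0,y)-f(0,0)$ is within $n^{-r}$ of a step function in $\mathcal O_n$. Adding these two step functions to $\delta(H-H_0)$ gives $g$. ∎

*Proof of the upper bounds in Theorem 1.* For bounded $n$ take $g=0$. Lemma 1 settles $d=2$, so let $d\ge3$. Expand $f$ in the tensor Haar system of the last $d-2$ variables $z$:
$$f(x,y,z)=\sum_{\mathbf j\in\mathbb N_0^{d-2}}\ \sum_{h\in\mathcal H_{\mathbf j}}f_h(x,y)\,h(z).$$
Here the $\ell$-th factor of $h\in\mathcal H_{\mathbf j}$ is $1$ if $j_\ell=0$. Otherwise it is a $\pm1$-valued Haar function on a dyadic interval of length $2^{1-j_\ell}$.

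Put $|\mathbf j|=\sum_\ell j_\ell$. The set $\mathcal H_{\mathbf j}$ has at most $2^{|\mathbf j|}$ members, their supports tile the cube, and each is a combination of $3^{d-2}$ orthants. Up to a factor of modulus at most one, $f_h$ is an average of mixed differences of $f$, with steps $2^{-j_\ell}$ in the variables where $j_\ell\ge1$. Hence $2^{r|\mathbf j|}f_h$ belongs to the planar class $MLip^r$.

For $|\mathbf j|\le L$, approximate $f_h$ by the function $g_h$ that Lemma 1 provides with $2^{L-|\mathbf j|}$ in place of $n$. For $|\mathbf j|>L$, put $g_h=0$. Then $g=\sum g_hh$ uses at most $C2^L(L+1)^{d-2}$ orthants.

The function $u_{\mathbf j}=\sum_{h\in\mathcal H_{\mathbf j}}(f_h-g_h)h$ has $L^p$ norm at most $C2^{-rL}\sqrt{L+1}$ if $|\mathbf j|\le L$, and at most $2^{-r|\mathbf j|}$ otherwise. Applying (4) in each coordinate of $z$ in turn gives
$$\|f-g\|_p^2\le C\sum_{\mathbf j}\|u_{\mathbf j}\|_p^2\le C2^{-2rL}(L+1)^{d-1}.$$
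The largest $L$ allowed by $n$ orthants has $2^L\asymp n/(\log n)^{d-2}$, which gives the claim. ∎

*Proof of the upper bound in Theorem 2.* For each of the $s$ cubes $b+\mathbb I^d/N$, put $\tilde f(t)=f(b+t/N)$. Then $\tilde f=\sum_\omega f_\omega$, where $f_\omega(t)=\Delta_t^\omega\tilde f(0)$. Every mixed difference of $f_\omega$ is a difference of $\tilde f$ in all the variables of $\omega$. So $N^{r|\omega|}f_\omega$ belongs to $MLip^r$ in $|\omega|$ variables.

Approximate each $f_\omega$ with $k=\lfloor n/(4^ds)\rfloor$ orthants, using Theorem 1 if $|\omega|\ge2$ and step functions otherwise. The total error for $\tilde f$ is at most
$$Ck^{-r}\big[N^{-rd}(\log k)^\kappa+(\log k)^{\kappa-1/2}\big].$$
For large $C_0$ we have $\log k\ge N^{2rd}$, so the first term dominates.

An orthant cut off to a cube is a box, and hence a combination of $2^d$ orthants almost everywhere. Patching the cubes together therefore uses at most $4^dsk\le n$ orthants. The error is at most $C\theta^{1/p}N^{-rd}(s/n)^r(\log n)^\kappa$, as required. ∎

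## Appendix B: Proofs of Propositions 1–3 and of the Lower Bounds

For an interval $I$, let $h_I$ be $-1$ on its left half, $1$ on its right half and $0$ elsewhere. For a box $R$, let $h_R$ be the tensor product of these functions over its sides. Given $g\in\mathcal O_k$, call $R$ *free* if its interior contains none of the $k$ corners of $g$. Since $\int\chi_ah_R$ factorizes,
$$\int gh_R=0\quad\text{for every free }R. \tag{10}$$

*Proof of Proposition 1.* Step functions on a uniform grid give the upper bound. For the lower bound, let $k=3^dn$ and $q=\lceil(2k)^{1/d}\rceil$. For small $c$, the function $f=cq^{-r}\prod_\ell\sin(2\pi qx^{(\ell)})$ lies in $Lip^r$. On each of the $q^d$ grid cubes $R$, its sign is $\pm h_R$. For any $g\in\mathcal O_k$, at least half of these cubes are free. By (10), $\|f-g\|_1\ge\frac12\|f\|_1\asymp n^{-r/d}$. ∎

We use Haussler's packing bound [19].

**Lemma 2.** *Let $\mathcal F$ have values in $[-M,M]$ and pseudo-dimension at most $V$. For any probability measure $\mu$ and $0<\varepsilon\le M$, an $\varepsilon$-separated subset of $\mathcal F$ in $L^1(\mu)$ has at most $e(V+1)(4eM/\varepsilon)^V$ members.*

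Recall also that clipping does not increase the pseudo-dimension, and that a linear space of dimension $k$ has pseudo-dimension $k$ [7].

*Proof of Proposition 2.* Let $k=3^dn$. Orthants have at most $(m+1)^d$ restrictions to $m$ given points. So the restriction of $\mathcal O_k$ is a union of at most $(m+1)^{dk}$ linear spaces of dimension at most $k$. Applying Lemma 2 to each clipped space gives the covering bound. By Sauer's lemma, each space produces at most $(m+1)^k$ patterns. Shattering $m$ points thus requires $2^m\le(m+1)^{(d+1)k}$, which forces $m\le Cn\log n$. ∎

*Proof of Proposition 3.* Let $\psi$ be the piecewise linear function with values $0,\frac12,-1,\frac12,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. It is orthogonal to affine functions. Its rescaled copies $\psi_I$ on the intervals $I=[k,k+1)\,4^{-j}/N$, $j\ge0$, are therefore mutually orthogonal.

Fix a union $S$ of $s$ cubes and an integer $L\ge1$. Let $\mathcal R$ be the set of products $R\subset S$ of such intervals that have volume $v=4^{-L}N^{-d}$. These boxes come in $\nu=\binom{L+d-1}{d-1}$ shapes, and each shape tiles $S$. Hence
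$$|\mathcal R|=s\nu4^L=\theta\nu/v.$$
The tensor products $\psi_R$ are orthogonal, with $\|\psi_R\|_2^2=c_\psi v$ for a constant $c_\psi\le1$. For signs $\epsilon_R=\pm1$, put
$$f_\epsilon=a\,v^r\sum_{R\in\mathcal R}\epsilon_R\psi_R. \tag{11}$$

The boxes with side lengths $w_1,\dots,w_d$ contribute to $|\Delta_t^\omega f_\epsilon|$ at most
$$12^da\prod_{\ell\in\omega}w_\ell^r\min\{1,t^{(\ell)}/w_\ell\}\prod_{\ell\notin\omega}w_\ell^r .$$
Since $0<r<1$, summing independently over all $w_\ell\in\{4^{-j}/N:j\ge0\}$ gives at most $Ca\prod_{\ell\in\omega}(t^{(\ell)})^r$. Fix $a=a(d,r)\le1/2$ so that every $f_\epsilon$ lies in $MLip^{(N,s,r)}$.

Let $|\cdot|_q$ denote the $L^q$ norm for the uniform probability measure on $S$, and put $\Gamma=av^r\sqrt\nu$. For random signs, $\mathbf E|f_\epsilon|_4^4\le3\Gamma^4$. So at least half of the sign vectors satisfy $|f_\epsilon|_4^4\le6\Gamma^4$. By Hoeffding's inequality and greedy selection, at least $\frac12e^{|\mathcal R|/8}$ of these can be chosen to differ pairwise in at least $|\mathcal R|/4$ places.

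The difference $u$ of two selected functions has $|u|_2^2\ge c_\psi\Gamma^2$ and $|u|_4\le4\Gamma$. Hölder's inequality $|u|_2^3\le|u|_1|u|_4^2$ then gives $|u|_1\ge c_2\Gamma$, where $c_2=c_\psi^{3/2}/16$.

Suppose that for each selected $f_\epsilon$ there is $g_\epsilon\in\mathcal F$ with $|f_\epsilon-g_\epsilon|_1\le c_2\Gamma/8$. With $\Lambda=8\Gamma/c_2$, we have
$$|f_\epsilon-\pi_\Lambda f_\epsilon|_1\le|f_\epsilon|_2^2/\Lambda\le c_2\Gamma/8 .$$
So the functions $\pi_\Lambda g_\epsilon$ are $c_2\Gamma/2$-separated, and Lemma 2 forces $|\mathcal R|\le C_2V$ for a constant $C_2$.

Now take the least $L\ge1$ with $|\mathcal R|>C_2V$. The supposition then fails, so
$$\operatorname{dist}(MLip^{(N,s,r)},\mathcal F)_p\ge\theta^{1/p}c_2\Gamma/8.$$
Since $V\ge\max\{2,s^2\}$, we have $|\mathcal R|\asymp V$, $\nu\asymp(\log V)^{d-1}$ and $v\asymp\theta\nu/V$. As $(d-1)(r+\frac12)=\kappa+r$, this is the claimed bound. ∎

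*Proof of the lower bounds in Theorems 1 and 2.* For $r<1$ and $p<\infty$, combine Propositions 2 and 3 with $V\asymp n\log n$. The remaining cases have $d=2$, and we treat them by the method of [14].

We first need a function $w$ with $|w|\le1$ and $|w(t)-w(t')|\le|t-t'|^r$ such that
$$c_3|I|^{1+r}\le\Big|\int wh_I\Big|\le|I|^{1+r}\quad\text{for every dyadic }I\subset[0,1]. \tag{12}$$
The upper inequality follows from the Hölder condition. For $r=1$ take $w(t)=t$.

For $r<1$, choose an integer $q$ with $2^{q(1-r)}\ge3$, and let $w$ be a small multiple of the $r$-Hölder function
$$\sum_{i\ge0}2^{-qir}\operatorname{dist}(2^{qi}t,2\mathbb Z).$$
On a dyadic interval $I$ of length $2^{-j}$, the terms with $qi>j$ are symmetric about the midpoint, so they are orthogonal to $h_I$. The other terms are affine, with slopes $\pm2^{qi(1-r)}$. Their total slope has modulus at least $\frac122^{(j-q)(1-r)}$, which proves (12).

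Let $f(x,y)=w(x)w(y)\in MLip^r$ and $g\in\mathcal O_k$, where $k=3^2n$. Choose $L$ with $2k\le2^L<4k$. For $0\le j\le L$, let
$$\varphi_j=\sum_R\operatorname{sign}\Big(\int fh_R\Big)h_R,$$
summed over the free dyadic rectangles of size $2^{-j}\times2^{j-L}$. At least half of the rectangles of this size are free, so $\int f\varphi_j\ge\frac12c_3^22^{-rL}$.

For $j_1<\dots<j_l$, the product $\varphi_{j_1}\cdots\varphi_{j_l}$ is a signed sum of functions $h_R$ over distinct free dyadic rectangles of size $2^{-j_l}\times2^{j_1-L}$. It is therefore orthogonal to $1$ and, by (10), to $g$. By (12), its integral against $f$ has modulus at most $2^{-r(L+j_l-j_1)}$.

For complex $\zeta$, put $\Psi_\zeta=\prod_{j=0}^L(1+\zeta\varphi_j)-1$. Expand the product and group its terms by $u=j_l-j_1$. For $|\zeta|\le\zeta_0$, with $\zeta_0=\zeta_0(r)\le1$ small enough, this gives
$$\Big|\int(f-g)\Psi_\zeta\Big|\ge(L+1)2^{-rL}\Big(\frac{c_3^2}2|\zeta|-|\zeta|^2\sum_{u\ge1}(1+|\zeta|)^{u-1}2^{-ru}\Big)\ge c|\zeta|(L+1)2^{-rL}.$$

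For $\zeta=\zeta_0$, the function $\Psi_\zeta+1$ is nonnegative with integral one, so $\|\Psi_\zeta\|_1\le2$. Hence $\|f-g\|_\infty\ge cn^{-r}\log n$.

For $\zeta=\mathrm i\,\zeta_0/\sqrt{L+1}$, we have $\|\Psi_\zeta\|_\infty\le1+\sqrt e$. Hence $\|f-g\|_p\ge\|f-g\|_1\ge cn^{-r}\sqrt{\log n}$. By (1), the proof is complete. ∎

## Appendix C: Deriving the Learning Rate

The next lemma is [20, Theorem 11.4] with $\epsilon=1/2$, $\alpha=t$ and $\beta=1/m$.

**Lemma 3.** *Let $|y|\le M$ with $M\ge1$, and let $\mathcal F$ have values in $[-M,M]$. For $t>0$, the probability that some $g\in\mathcal F$ satisfies*
$$\|g-f_\rho\|_\rho^2-2[\mathcal E_D(g)-\mathcal E_D(f_\rho)]\ge t+1/m$$
*is at most $14\,\mathcal N_m\big(\frac1{40Mm},\mathcal F\big)\exp\big(-\frac{mt}{2568M^4}\big)$.*

*Proof of Theorem 3.* Apply Lemma 3 to $\pi_M\Phi_n$, use Proposition 2, and integrate in $t$. This gives
$$\mathbf E\|\pi_Mf_{D,n}-f_\rho\|_\rho^2\le2\,\mathbf E[\mathcal E_D(\pi_Mf_{D,n})-\mathcal E_D(f_\rho)]+\frac{Cn\log m}m .$$
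Clipping does not increase $\mathcal E_D$. So by (3) and Assumption 2, the expectation on the right is at most $c_1\|g-f_\rho\|_2^2+1/m$ for every fixed $g\in\Phi_n$. For large $C_1$, Theorem 2 applies and yields
$$\mathbf E\|\pi_Mf_{D,n}-f_\rho\|_\rho^2\le C\theta^{2r+1}n^{-2r}(\log n)^{2\kappa}+\frac{Cn\log m}m\le C\theta\,m^{-\frac{2r}{2r+1}}(\log m)^{d-1}.$$

For the lower bound we use Assouad's method with the functions (11). Take the least $L\ge1$ such that $mv^{2r+1}\le1$. For large $C_1$, we then have $v\asymp m^{-1/(2r+1)}$ and $\nu\asymp(\log m)^{d-1}$. Let $x$ be uniform, and let $y=\pm1$ have conditional mean $f_\epsilon(x)/2$. These distributions belong to $\mathcal M$.

The Kullback–Leibler divergence between two laws on $\{\pm1\}$ with means $u,u'\in[-\frac12,\frac12]$ is at most $\frac43(u-u')^2$. If two sign vectors differ in one place, the divergence between the laws of the sample is thus at most $\frac43ma^2v^{2r+1}\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

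Consequently, for uniformly random $\epsilon$ and any estimator $\hat f$, the sign of $\int\hat f\psi_R$ differs from $\epsilon_R$ with probability at least $1/4$. By Bessel's inequality, each such error contributes at least $a^2c_\psi v^{2r+1}/4$ to $\|\hat f-f_\epsilon/2\|_2^2$. The minimax risk is therefore at least
$$c\,|\mathcal R|\,v^{2r+1}=c\,\theta\nu v^{2r}\asymp\theta\,m^{-\frac{2r}{2r+1}}(\log m)^{d-1}.\qquad∎$$
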